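\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\sfI}{\mathsf{I}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\sfY}{\mathsf{Y}}
\newcommand{\sfZ}{\mathsf{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Sources on Algebraic Varieties: Sharp Gaussian Bounds on Rate-Distortion and Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
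\maketitle

\begin{abstract}
This paper compares sources of intrinsic dimension $k$ with the $k$-dimensional Gaussian source, through non-asymptotic bounds that do not involve the ambient dimension.
First, every source of total variance $P$ supported on the real points of a complex algebraic variety of pure dimension $k$ and degree $d$ is shown to have rate-distortion function at most $\frac k2\log^+(P/D)+\log d$ under squared error distortion $D$. Such a source conveys at most $\frac k2\log(1+\gamma P/k)+\log d$ nats over a Gaussian channel with power gain $\gamma$. For every $k$ and $d$, the constant $\log d$ is the best possible.
Second, for a finite-variance source with a positive $C^1$ density on a smooth, properly embedded $k$-dimensional manifold without boundary, the same Gaussian expressions (without $\log d$) become lower bounds when $P$ is replaced by $k^2/J$. Here $J<\infty$ is the Fisher information plus the second moment of the mean curvature.
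Third, for the real points of a variety inside a ball, a single codebook achieves the rate bound under worst-case distortion, with $P$ replaced by the squared radius and an overhead that is logarithmic in $k$ and doubly logarithmic in $d$.
\end{abstract}

\section{Introduction}

Let $p_1,\dots,p_m$ be polynomials in $n$ variables, with common zero set
\begin{equation}
V=\{w\in\bbC^n: p_1(w)=\dots=p_m(w)=0\}.
\end{equation}
We call $V$ a \emph{$(k,d)$-variety} if it is nonempty, all its irreducible components have complex dimension $k\ge1$, and its degree is at most $d$. The degree is the number of points in which $V$ meets a generic complex affine subspace of codimension $k$. A \emph{source on $V$} is a random vector $\sfX$ with values in $V\cap\bbR^n$. The variety may be singular or reducible, and $\sfX$ need not have a density of any kind.

Many structured signals are of this form. Examples are constant-energy vectors, sparse vectors, low-rank matrices and tensors, the orthonormal frames used in multi-antenna signaling~\cite{HM}, and the outputs of polynomial generative models.

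The simplest curved example is the uniform distribution on the sphere $\bbS^{n-1}(R)$ of radius $R$, for which $k=n-1$ and $d=2$. Dytso and Cardone~\cite{DC} found its rate-distortion function $\sfR_n(D;R)$ in terms of Bessel functions. From their formula they deduced the Gaussian proximity result
\begin{equation}
\label{eq:DC}
\frac{n-1}{2}\log\frac{R^2}{D}\le \sfR_n(D;R)\le\frac n2\log\frac{R^2}{D},\qquad 0<D\le R^2 .
\end{equation}
They also showed that, in high dimension, this distribution behaves like a Gaussian input in terms of mutual information and minimum mean squared error (MMSE). The upper bound in~\eqref{eq:DC} is Shannon's theorem that the Gaussian source is the hardest to compress. It counts the ambient dimension, so its slack diverges as $D\to0$. The lower bound counts the intrinsic dimension, but its proof is specific to the sphere.

For general singular sources, the leading term of the rate as $D\to0$ is described by the rate-distortion dimension~\cite{KD}. Non-asymptotic bounds are given in~\cite{KPRH,RKB}. They require estimates on the mass that a reference measure assigns to balls or to exponential kernels, and these must be obtained case by case. For a union of $d$ subspaces of dimension $k$, one can spend $\log d$ nats to name the subspace and then use a Gaussian code, as is done for sparse sources~\cite{WV}. A curved variety admits no such decomposition.

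Upper bounds on the rate of bounded algebraic sources follow from covering and tube estimates~\cite{YC,Lotz,ZK}. The strongest general estimate that we found in the literature is due to Zhang and Kileel~\cite[Thm.~2.6]{ZK}. It covers a $k$-dimensional set in a ball of radius $R$ by $N$ balls of radius $\epsilon$, where
\begin{equation}
\label{eq:ZK}
\log N\le k\log\frac{R}{\epsilon}+k\log\big(2kn^{3/2}\big)+\log (2K),
\end{equation}
and $K$ bounds the number of connected components of generic affine sections. The excess of~\eqref{eq:ZK} over the Gaussian rate is at least of order $k\log n$, even for the sphere.

\subsection{Problem Statement}
Throughout, $\sfX\in\bbR^n$ has total variance $P=\bbE\|\sfX-\bbE\sfX\|^2\in(0,\infty)$, and $\sfZ\sim\mathcal N(0,I_n)$ is independent of $\sfX$. For $D>0$ and $\gamma>0$, we study
\begin{align}
\sfR_\sfX(D)&=\inf_{P_{\hat\sfX|\sfX}:\ \hat\sfX\in\bbR^n,\ \bbE\|\sfX-\hat\sfX\|^2\le D} I(\sfX;\hat\sfX),
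&
\sfI_\sfX(\gamma)&=I(\sfX;\sqrt\gamma\,\sfX+\sfZ).
\end{align}
For an isotropic Gaussian vector of total variance $P$ in a $k$-dimensional subspace, these quantities equal~\cite{CT}
\begin{align}
\label{eq:Gauss}
\sfR^G_k(D;P)&=\frac k2\log^+\frac PD,
&
\sfI^G_k(\gamma;P)&=\frac k2\log\Big(1+\frac{\gamma P}{k}\Big).
\end{align}
Every source satisfies $\sfR_\sfX\le\sfR_n^G$ and $\sfI_\sfX\le\sfI^G_n$. Our first question is what it costs to replace $n$ by $k$ in these two inequalities when the source lies on a $(k,d)$-variety. Our second question is which general inequality lies behind the lower bound in~\eqref{eq:DC}.

\subsection{Outline and Contributions}
Section~\ref{sec:prelim} develops estimates for Gaussian integrals over complex varieties. Section~\ref{sec:main} contains the main results. Section~\ref{sec:upper} answers the first question: the cost is at most $\log d$ in both inequalities, and no smaller constant is possible. Section~\ref{sec:lower} answers the second question for sources with a positive $C^1$ density on a smooth manifold, in terms of a Fisher information $J$ that includes the mean curvature. When both results apply, they give
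\begin{equation}
\frac k2\log^+\frac{k^2}{JD}\ \le\ \sfR_\sfX(D)\ \le\ \frac k2\log^+\frac PD+\log d ,
\end{equation}
and likewise for $\sfI_\sfX$. For the uniform distribution on a sphere or a Stiefel manifold we have $k^2/J=P$, so the gap is $\log d$ at every distortion. Section~\ref{sec:oneshot} gives a covering theorem in which the term $k\log(2kn^{3/2})$ of~\eqref{eq:ZK} is absent and the degree takes the place of $K$. The proofs of the three theorems occupy Section~\ref{sec:proof1}, Section~\ref{sec:proof2} and Appendix~\ref{app:cover}.

\subsection{Notation}
Logarithms have base $\rme$, and $B(x,r)$ is a closed Euclidean ball. We write $w=u+\rmi v\in\bbC^n$ with $u,v\in\bbR^n$, and we identify $\bbC^n$ with $\bbR^{2n}$, with real inner product $\langle\cdot,\cdot\rangle$. For a random vector, $\Var$ is the trace of its covariance matrix. For a vector field $\xi$, the Jacobian matrix is $\nabla\xi$. We set $\mmse_\sfX(\gamma)=\bbE\|\sfX-\bbE[\sfX|\sqrt\gamma\,\sfX+\sfZ]\|^2$. Translations and dilations map $(k,d)$-varieties to $(k,d)$-varieties, and we use this without comment.

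\section{Preliminaries}
\label{sec:prelim}

Although the source is real, we build the reconstruction distribution from the complex points of $V$. The real locus can be very thin: the curve $w_1^2+w_2^2=0$ has a single real point. The complex locus, in contrast, has at least the volume of a flat disk around each of its points.

Let $\mu_V$ be $(2\pi)^{-k}$ times the $2k$-dimensional Hausdorff measure on $V$. The singular points of $V$ form a $\mu_V$-null set. At a regular point $w$, let $\Pi_w$ be the orthogonal projection of $\bbR^{2n}$ onto the tangent space, which is a complex subspace. We need two classical facts.

\begin{lemma}
\label{lem:classical}
A $(k,d)$-variety $V$ has the following properties:
\begin{itemize}
\item (Lelong's volume bounds~\cite[Ch.~3]{Chirka}) for every $r>0$,
\begin{align}
\mu_V(B(w_0,r))&\ge \frac{(r^2/2)^k}{k!}\quad\text{if } w_0\in V, \label{eq:lelong}\\
\mu_V(B(w_0,r))&\le d\,\frac{(r^2/2)^k}{k!}\quad\text{if } w_0\in \bbC^n; \label{eq:degree}
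\end{align}
\item (stationarity) since $V$ minimizes area~\cite[5.4.19]{Federer}, every compactly supported $C^1$ vector field $\xi$ on $\bbR^{2n}$ satisfies
\begin{equation}
\label{eq:stationary}
\int \tr\big(\Pi_w\nabla\xi(w)\big)\,\rmd\mu_V(w)=0 .
\end{equation}
\end{itemize}
\end{lemma}
By~\eqref{eq:degree} and a cutoff argument, \eqref{eq:stationary} remains valid when $\xi$ and $\nabla\xi$ have Gaussian decay.

The central object of the analysis is the function
\begin{equation}
\label{eq:Psi}
\Psi_V(s,t,h)=\log\int\exp\Big(\langle h,u\rangle-\frac{\|u\|^2}{2s}-\frac{\|v\|^2}{2t}\Big)\,\rmd\mu_V(u+\rmi v),
\qquad s,t>0,\ h\in\bbR^n,
\end{equation}
in which the real and imaginary parts are weighted differently. Let $\pi_{s,t,h}$ be the probability measure on $V$ obtained by normalizing the integrand in~\eqref{eq:Psi}.

\begin{lemma}
\label{lem:Psi}
For a $(k,d)$-variety $V$ and $s,t>0$, the following properties hold:
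\begin{itemize}
\item for every $h\in\bbR^n$, the variances under $\pi_{s,t,h}$ satisfy
\begin{equation}
\label{eq:variance}
\frac{\Var(u)}{s^2}+\frac{\Var(v)}{t^2}\ge\frac ks+\frac kt;
\end{equation}
\item the value at $h=0$ satisfies
\begin{equation}
\label{eq:PsiUpper}
\Psi_V(s,t,0)\le\frac k2\log(st)+\log d;
\end{equation}
\item if $0\in V$, then for every $\tau\ge0$,
\begin{equation}
\label{eq:PsiLower}
\bbE\Big[\Psi_V\Big(s,s+\tau,\frac{\sqrt\tau}{s}\sfZ\Big)\Big]\ge\frac k2\log\big(s(s+\tau)\big)+\frac{k\tau}{2s}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
The three properties are proved in Appendix~\ref{app:Psi}.
\end{proof}

For $s=t$, the computation behind~\eqref{eq:variance} is that of Huisken's monotonicity formula~\cite{Huisken} in the moving-centre form of Zhu~\cite{Zhu}, whose test field we adapt. The complex structure is what keeps the inequality sharp when $s\ne t$. The bound~\eqref{eq:PsiUpper} is a counterpart, for the complex points, of Kane's bound on the Gaussian surface area of a real hypersurface of degree $d$~\cite{Kane}.

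\noindent{\bf Example.} Let $V=\bbC^k\times\{0\}$, so that $d=1$. Then
\begin{equation}
\Psi_V(s,t,h)=\frac k2\log(st)+\frac s2\sum_{j=1}^kh_j^2,
\end{equation}
and \eqref{eq:variance}, \eqref{eq:PsiUpper} and \eqref{eq:PsiLower} are all equalities.

\section{Main Results}
\label{sec:main}

\subsection{Gaussian Upper Bounds in the Intrinsic Dimension}
\label{sec:upper}
Our principal result is the following theorem, which is proved in Section~\ref{sec:proof1}.

\begin{theorem}
\label{thm:upper}
Let $\sfX$ be any source of total variance $P\in(0,\infty)$ on a $(k,d)$-variety. For all $D>0$ and $\gamma>0$,
\begin{align}
\sfR_\sfX(D)&\le\frac k2\log^+\frac PD+\log d, \label{eq:RDupper}\\
\sfI_\sfX(\gamma)&\le\frac k2\log\Big(1+\frac{\gamma P}{k}\Big)+\log d. \label{eq:MIupper}
\end{align}
\end{theorem}

Suppose, for instance, that $m<n$ quadratic equations define a variety of codimension $m$. B\'ezout's inequality~\cite{Heintz} gives $d\le2^m$. Each equation therefore removes one dimension from Shannon's bounds and costs at most one bit. The theorem also applies to sources given by a parametrization, with no assumption on its Lipschitz constant.

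\begin{corollary}
\label{cor:poly}
Let $\sfX$ have total variance $P\in(0,\infty)$ and take values in the image of a polynomial map $G:\bbR^k\to\bbR^n$ of degree at most $\delta$. Then
\begin{equation}
\sfR_\sfX(D)\le\sfR^G_k(D;P)+k\log\delta,\qquad \sfI_\sfX(\gamma)\le\sfI^G_k(\gamma;P)+k\log\delta .
\end{equation}
\end{corollary}
\begin{proof}
The Zariski closure of $G(\bbC^k)$ is irreducible, of some dimension $j\in\{1,\dots,k\}$ and some degree $d$. A generic affine subspace of codimension $j$ meets it in $d$ points, all of which lie in $G(\bbC^k)$. The preimage of this subspace has at least $d$ irreducible components, and it is defined by $j$ equations of degree at most $\delta$. Hence $d\le\delta^j$ by B\'ezout's inequality. Now apply Theorem~\ref{thm:upper}, and note that both functions in~\eqref{eq:Gauss} are nondecreasing in $k$.
\end{proof}

The constant $\log d$ in Theorem~\ref{thm:upper} cannot be lowered.

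\begin{prop}
\label{prop:sharp}
For all integers $k,d\ge1$ and all $P>0$, there is a source of total variance $P$ on a $(k,d)$-variety in $\bbC^{kd}$ such that
\begin{equation}
\lim_{D\to0}\big(\sfR_\sfX(D)-\sfR_k^G(D;P)\big)=\lim_{\gamma\to\infty}\big(\sfI_\sfX(\gamma)-\sfI_k^G(\gamma;P)\big)=\log d .
\end{equation}
\end{prop}
\begin{proof}
Take the union of $d$ mutually orthogonal coordinate subspaces of dimension $k$. Choose an index $L$ uniformly, and let $\sfX$ be a centered isotropic real Gaussian vector of total variance $P$ in the $L$-th subspace. Almost surely, $L$ is a function of $\sfX$. By the chain rule and the convexity of $\sfR_k^G(\cdot\,;P)$, any reconstruction with distortion at most $D$ satisfies
\begin{equation}
I(\sfX;\hat\sfX)=I(L;\hat\sfX)+I(\sfX;\hat\sfX|L)\ge I(L;\hat\sfX)+\sfR_k^G(D;P).
\end{equation}
The subspace nearest to $\hat\sfX$ is the $L$-th one whenever $\|\sfX-\hat\sfX\|<\|\sfX\|/2$. This fails with probability at most $\Pr[\|\sfX\|\le 2D^{1/4}]+\sqrt D$. By Fano's inequality, $I(L;\hat\sfX)\to\log d$ as $D\to0$, uniformly over the reconstruction. Together with~\eqref{eq:RDupper}, this gives the first limit.

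For $\sfY=\sqrt\gamma\,\sfX+\sfZ$ we have $I(\sfX;\sfY|L)=\sfI^G_k(\gamma;P)$. The same decoding rule applied to $\sfY/\sqrt\gamma$ shows that $I(L;\sfY)\to\log d$, which gives the second limit.
\end{proof}

\subsection{Lower Bounds and Gaussian Proximity}
\label{sec:lower}
Let $M\subset\bbR^n$ be a smooth $k$-dimensional submanifold without boundary, $k\ge1$, that is closed as a subset of $\bbR^n$. It need not be algebraic. Let $H$ be its mean curvature vector, defined as the trace of the second fundamental form, so that $\|H\|=k/R$ on $\bbS^k(R)$. If $\sfX$ has a positive $C^1$ density $f$ with respect to the surface measure on $M$, we set
\begin{equation}
\label{eq:J}
J=\bbE\|\nabla^M\log f(\sfX)\|^2+\bbE\|H(\sfX)\|^2,\qquad P_*=\frac{k^2}{J}.
\end{equation}

\begin{theorem}
\label{thm:lower}
Let $\sfX$ have a positive $C^1$ density on such a manifold $M$, with $P<\infty$ and $J<\infty$. Then $P_*\le P$ and, for all $D>0$ and $\gamma>0$,
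\begin{align}
\sfR_\sfX(D)&\ge\frac k2\log^+\frac{P_*}{D}, \label{eq:RDlower}\\
\mmse_\sfX(\gamma)&\ge\frac{kP_*}{k+\gamma P_*},\qquad
\sfI_\sfX(\gamma)\ge\frac k2\log\Big(1+\frac{\gamma P_*}{k}\Big). \label{eq:MIlower}
\end{align}
All of these are equalities for an isotropic Gaussian vector in a $k$-dimensional subspace.
\end{theorem}

The proof is in Section~\ref{sec:proof2}. The substantial part is~\eqref{eq:RDlower}. The inequality $P_*\le P$ is of Cram\'er--Rao type (compare Reilly~\cite{Reilly}), and~\eqref{eq:MIlower} follows from the van Trees argument, which was developed on manifolds in~\cite{Jupp}.

Three known results are special or limiting cases of~\eqref{eq:RDlower}. For $M=\bbR^n$, it is the Shannon lower bound combined with Stam's inequality~\cite{Stam}. For the uniform distribution on a sphere, it is the lower bound in~\eqref{eq:DC}. At vanishing distortion, it corresponds to Brendle's sharp logarithmic Sobolev inequality for submanifolds~\cite{Brendle}; see Remark~\ref{rem:Brendle}.

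A submanifold of $\bbS^{n-1}(R)$ is \emph{minimal in the sphere} if $H(x)=-kx/R^2$. For such manifolds, the Gaussian terms of the two theorems coincide.

\begin{corollary}
\label{cor:minimal}
Let $\sfX$ be uniform on a compact $k$-dimensional manifold without boundary that is minimal in $\bbS^{n-1}(R)$ and is contained in a $(k,d)$-variety. For all $D>0$ and $\gamma>0$,
\begin{equation}
\label{eq:proximity}
0\le\sfR_\sfX(D)-\sfR_k^G(D;R^2)\le\log d,\qquad
0\le\sfI_\sfX(\gamma)-\sfI_k^G(\gamma;R^2)\le\log d .
\end{equation}
Moreover,
\begin{equation}
\label{eq:mmseprox}
\int_0^\infty\Big|\mmse_\sfX(\gamma)-\frac{kR^2}{k+\gamma R^2}\Big|\,\rmd\gamma\le2\log d .
\end{equation}
\end{corollary}
\begin{proof}
Here $J=k^2/R^2$, so $R^2=P_*\le P\le R^2$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give~\eqref{eq:proximity}. By~\eqref{eq:MIlower}, the absolute value in~\eqref{eq:mmseprox} can be dropped. By the I-MMSE identity $\sfI_\sfX'=\frac12\mmse_\sfX$ of~\cite{GSV}, the integral up to $\gamma$ is then twice the second difference in~\eqref{eq:proximity}.
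\end{proof}

\noindent{\bf Example.} Let $m\ge2$ and $1\le p\le m$. Let $\sfX$ be uniform on the Stiefel manifold $\{A\in\bbR^{m\times p}:A^{\mathsf T}A=I_p\}$, for which $R^2=p$ and $k=mp-p(p+1)/2$.

The differential $B\mapsto A^{\mathsf T}B+B^{\mathsf T}A$ maps onto the symmetric matrices at every complex solution $A$. Hence the defining equations give a $(k,2^{p(p+1)/2})$-variety. To check minimality, let $A_0$ consist of the first $p$ columns of $I_m$. Being a normal vector, $H(A_0)$ equals $A_0\Sigma$ for a symmetric $\Sigma$. For every orthogonal $p\times p$ matrix $O$, the isometry $A\mapsto{\rm diag}(O,I_{m-p})AO^{\mathsf T}$ preserves the manifold and fixes $A_0$. Thus $O\Sigma O^{\mathsf T}=\Sigma$, and $\Sigma$ is scalar. Every submanifold of a centered sphere satisfies $\langle H(x),x\rangle=-k$, so by homogeneity $H(A)=-kA/p$. Corollary~\ref{cor:minimal} yields
\begin{equation}
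0\le\sfR_\sfX(D)-\frac k2\log^+\frac pD\le\frac{p(p+1)}2\log2 ,
\end{equation}
uniformly in $m$ and $D$. For $p=1$, the unbounded gap in~\eqref{eq:DC} becomes one bit.

\begin{rem}
Let $\sfX$ be uniform on any smooth compact $k$-dimensional submanifold without boundary, in any codimension, with $\bbE\|H(\sfX)\|^2\le k^2/R^2$. By~\eqref{eq:RDlower} and the case $p=1$ above, $\sfR_\sfX(D)\ge\sfR_{k+1}(D;R)-\log2$ for all $D>0$. Up to one bit, the round sphere is therefore the easiest of these sources to compress.
\end{rem}

\subsection{One Codebook under Worst-Case Distortion}
\label{sec:oneshot}
The rate in~\eqref{eq:RDupper} refers to long blocks of independent samples and to average distortion. For bounded sources, nearly the same rate is achievable for a single vector, with a codebook that does not depend on the distribution.

\begin{theorem}
\label{thm:cover}
There is a universal constant $C$ such that, for every $(k,d)$-variety $V$ and all $0<\epsilon<R$, the set $V\cap\bbR^n\cap B(0,R)$ can be covered by at most
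\begin{equation}
\label{eq:cover}
C\,k^{5/2}\big(k\log(2k)+\log d\big)\; d\,\Big(\frac R\epsilon\Big)^k
\end{equation}
balls of radius $\epsilon$ with centers in $\bbR^n$.
\end{theorem}

The proof is in Appendix~\ref{app:cover}. For $d=1$, this is a bound of the kind that Rogers obtained for covering a ball by smaller balls~\cite{Rogers}. Unlike~\eqref{eq:ZK}, it is stated in terms of the complex degree, and the centers may lie outside $V$.

\begin{rem}
The factor $d(R/\epsilon)^k$ is necessary. Take the variety of Proposition~\ref{prop:sharp} and $\epsilon\le R/3$. A ball of radius $\epsilon$ meets at most one of the $d$ annuli $\{R/2\le\|x\|\le R\}$ in the $d$ real subspaces. By volume, each annulus requires at least $\frac12(R/\epsilon)^k$ balls.
\end{rem}

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:proof1}
For a probability measure $Q$ on $\bbR^n$, define
\begin{equation}
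\label{eq:q}
q(y)=\int\rme^{-\|y-\hat x\|^2/2}\,\rmd Q(\hat x)\in(0,1].
\end{equation}
Both bounds come from one choice of $Q$ that works at all real points of $V$ simultaneously.

\begin{lemma}
\label{lem:key}
Let $V$ be a $(k,d)$-variety, $c\in(0,1)$ and $\tau\ge0$. There is a probability measure $Q$ on $\bbR^n$ such that, for every $x\in V\cap\bbR^n$,
\begin{equation}
\label{eq:key}
-\bbE\big[\log q(x+\sqrt\tau\,\sfZ)\big]\le\log d+\frac k2\log\frac1{1-c}+\frac{(1-c)\|x\|^2}{2}+\frac{\tau(n-kc)}2 .
\end{equation}
\end{lemma}
\begin{proof}
Set $s_0=\frac1{c(1-c)}$ and $t=\frac1c+\tau$. Let $Q$ be the law of $cu$ when $u+\rmi v$ has law $\pi_{s_0,t,0}$. We use the identity
\begin{equation}
\label{eq:square}
\|x-cu\|^2+c(1-c)\|u\|^2=c\|u-x\|^2+(1-c)\|x\|^2 .
\end{equation}
Since $x-cu=(1-c)x-c(u-x)$, it follows that for every $z\in\bbR^n$,
\begin{align}
\|x+z-cu\|^2+\frac{\|u\|^2}{s_0}
=c\|u-x\|^2-2c\langle z,u-x\rangle+(1-c)\|x\|^2+2(1-c)\langle z,x\rangle+\|z\|^2 .
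\end{align}
Because $x$ is real, translation by $x$ leaves the imaginary part $v$ unchanged. Substituting into~\eqref{eq:q} therefore gives
\begin{equation}
\log q(x+z)=\Psi_{V-x}\Big(\frac1c,t,cz\Big)-\Psi_V(s_0,t,0)-\frac{(1-c)\|x\|^2}2-(1-c)\langle z,x\rangle-\frac{\|z\|^2}2 .
\end{equation}
Taking $z=\sqrt\tau\,\sfZ$ and averaging, we find
\begin{align}
\bbE\big[\log q(x+\sqrt\tau\,\sfZ)\big]+\frac{(1-c)\|x\|^2+\tau n}2
&\stackrel{\rm(a)}{\ge}\frac k2\log\frac tc+\frac{kc\tau}2-\Psi_V(s_0,t,0)\\
&\stackrel{\rm(b)}{\ge}\frac k2\log(1-c)+\frac{kc\tau}2-\log d .
\end{align}
Step $\rm(a)$ is~\eqref{eq:PsiLower} with $s=1/c$, applied to the variety $V-x$, which contains the origin. Step $\rm(b)$ is~\eqref{eq:PsiUpper}. Rearranging gives~\eqref{eq:key}.
\end{proof}

After translating $\sfX$ and $V$, we may assume that $\bbE\sfX=0$, so that $\bbE\|\sfX\|^2=P$.

\emph{Rate-distortion function.} If $D\ge P$, then $\sfR_\sfX(D)=0$. Let $D<P$. The function $\sfR_\sfX$ is finite, convex and nonincreasing on $(0,\infty)$, so it has a supporting line at $D$ with some slope $-\lambda\le0$. Consequently, every reconstruction $\hat\sfX$ with finite distortion satisfies
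\begin{equation}
\label{eq:support}
\sfR_\sfX(D)+\lambda D\le I(\sfX;\hat\sfX)+\lambda\,\bbE\|\sfX-\hat\sfX\|^2 .
\end{equation}
If $\lambda=0$, then $\hat\sfX=0$ shows that $\sfR_\sfX(D)=0$. Otherwise, a dilation by $\sqrt{2\lambda}$, which preserves $P/D$, lets us assume that $\lambda=1/2$.

Take $Q$ from Lemma~\ref{lem:key} with $\tau=0$ and $c=1-D/P$, and define the test channel by
\begin{equation}
\frac{\rmd P_{\hat\sfX|\sfX=x}}{\rmd Q}(\hat x)=\frac{\rme^{-\|x-\hat x\|^2/2}}{q(x)} .
\end{equation}
The mutual information is at most the average relative entropy of $P_{\hat\sfX|\sfX=x}$ with respect to $Q$. Hence
\begin{equation}
I(\sfX;\hat\sfX)+\frac12\bbE\|\sfX-\hat\sfX\|^2\le-\bbE[\log q(\sfX)]\le\log d+\frac k2\log\frac PD+\frac D2 .
\end{equation}
Comparing with~\eqref{eq:support} proves~\eqref{eq:RDupper}.

\emph{Mutual information.} After a dilation by $\sqrt\gamma$, we may assume that $\gamma=1$. Take $Q$ from Lemma~\ref{lem:key} with $\tau=1$ and $c=P/(P+k)$, so that $(1-c)P=kc$. The function $(2\pi)^{-n/2}q$ is a probability density. The differential entropy of $\sfX+\sfZ$ is thus at most $\frac n2\log(2\pi)-\bbE[\log q(\sfX+\sfZ)]$. Subtracting the entropy $\frac n2\log(2\pi\rme)$ of $\sfZ$ and using~\eqref{eq:key}, we obtain
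\begin{equation}
\sfI_\sfX(1)\le\log d+\frac k2\log\frac1{1-c}+\frac{(1-c)P-kc}2=\log d+\frac k2\log\Big(1+\frac Pk\Big).
\end{equation}
This is~\eqref{eq:MIupper}, and Theorem~\ref{thm:upper} is proved.

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:proof2}
In this section, $\Pi_x$ is the orthogonal projection of $\bbR^n$ onto the tangent space of $M$ at $x$. Let $\sfS=\nabla^M\log f(\sfX)+H(\sfX)$. The two summands are orthogonal, so $\bbE\|\sfS\|^2=J$. The divergence theorem on $M$, applied to $f\xi$, gives
\begin{equation}
\label{eq:ibp}
\bbE\big[\tr\big(\Pi_\sfX\nabla\xi(\sfX)\big)\big]=-\bbE\langle\sfS,\xi(\sfX)\rangle
\end{equation}
for every compactly supported $C^1$ vector field $\xi$ on $\bbR^n$. Since $\sfX$ and $\sfS$ are square integrable, a cutoff and dominated convergence extend~\eqref{eq:ibp} to all $C^1$ fields with bounded Jacobian. The choice $\xi(x)=x-\bbE\sfX$ and the Cauchy--Schwarz inequality give $k^2\le JP$. Thus $J>0$ and $P_*\le P$.

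We will use the following form of Caffarelli's contraction theorem; see~\cite{Caffarelli} and~\cite[Thm.~1]{CP}. The almost everywhere identity is the Monge--Amp\`ere equation~\cite[Thm.~4.8]{Villani}.

\begin{lemma}
\label{lem:Caffarelli}
Let $p$ be a smooth positive probability density on $\bbR^n$ with finite second moment and $-\nabla^2\log p\preceq I_n$. Let $T$ be the gradient of a convex function that transports $p$ to $\mathcal N(0,I_n)$. Then $T$ is $1$-Lipschitz, and $p=(2\pi)^{-n/2}\rme^{-\|T\|^2/2}\det\nabla T$ almost everywhere.
\end{lemma}

The next lemma is modeled on Cordero-Erausquin's transport proof of the Gaussian logarithmic Sobolev inequality~\cite{Cordero}. The difference is that we transport the smoothed reconstruction distribution instead of the source. The contraction property then allows us to discard $n-k$ eigenvalues of the Jacobian.

\begin{lemma}
\label{lem:transport}
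For every probability measure $Q$ on $\bbR^n$ with finite second moment, the function $q$ in~\eqref{eq:q} satisfies
\begin{equation}
\label{eq:transport}
-\bbE[\log q(\sfX)]\ge\frac k2\log\frac{\rme k}{J}.
\end{equation}
\end{lemma}
\begin{proof}
The function $\log q(x)+\|x\|^2/2$ is the logarithm of a Laplace transform, so it is smooth and convex. Hence $-\nabla^2\log q\preceq I_n$, and Lemma~\ref{lem:Caffarelli} applies to $p=(2\pi)^{-n/2}q$. At almost every $x$, the matrix $\nabla T(x)$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n\le1$. At such a point, for every $a>0$ and every orthogonal projection $\Pi$ of rank $k$,
\begin{align}
-\log q(x)-\frac{\|T(x)\|^2}2=-\sum_{j=1}^n\log\lambda_j
&\stackrel{\rm(a)}{\ge}-\sum_{j=1}^k\log\lambda_j
\stackrel{\rm(b)}{\ge}k\log(\rme a)-a\sum_{j=1}^k\lambda_j \notag\\
&\stackrel{\rm(c)}{\ge}k\log(\rme a)-a\tr\big(\Pi\nabla T(x)\big). \label{eq:pointwise}
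\end{align}
Here $\rm(a)$ uses $\lambda_j\le1$, and $\rm(b)$ uses $\log(a\lambda_j)\le a\lambda_j-1$. Step $\rm(c)$ holds because the trace on a $k$-dimensional subspace is at least the sum of the $k$ smallest eigenvalues.

The manifold $M$ may be a null set, so we mollify. Let $\eta$ be a smooth even probability density supported in $B(0,\epsilon)$, and let $T_\epsilon=T*\eta$. Jensen's inequality gives $\|T_\epsilon\|^2\le\|T\|^2*\eta$. The Hessian bound gives $(-\log q)*\eta\le-\log q+\epsilon^2/2$. Convolving~\eqref{eq:pointwise} with $\eta$, for fixed $\Pi$, shows that
\begin{equation}
-\log q(x)+\frac{\epsilon^2}2\ge\frac{\|T_\epsilon(x)\|^2}2+k\log(\rme a)-a\tr\big(\Pi\nabla T_\epsilon(x)\big)
\end{equation}
for every $x$ and every $\Pi$ of rank $k$. Put $x=\sfX$ and $\Pi=\Pi_\sfX$, and apply~\eqref{eq:ibp} to the smooth $1$-Lipschitz field $T_\epsilon$. The result is
\begin{equation}
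-\bbE[\log q(\sfX)]+\frac{\epsilon^2}2\ge k\log(\rme a)+\bbE\Big[\frac{\|T_\epsilon(\sfX)\|^2}2+a\langle\sfS,T_\epsilon(\sfX)\rangle\Big]\ge k\log(\rme a)-\frac{a^2J}2 .
\end{equation}
Choosing $a^2=k/J$ and letting $\epsilon\to0$ gives~\eqref{eq:transport}.
\end{proof}

We can now prove~\eqref{eq:RDlower}. The product $JD$ is invariant under dilations, so we may assume that $D=k$. Let $\hat\sfX$ satisfy $\bbE\|\sfX-\hat\sfX\|^2\le k$. Its law $Q$ has finite second moment. Applying the Donsker--Varadhan inequality to $P_{\hat\sfX|\sfX=x}$ and $Q$ for each $x$, and then Lemma~\ref{lem:transport}, we get
\begin{equation}
I(\sfX;\hat\sfX)\ge-\frac12\bbE\|\sfX-\hat\sfX\|^2-\bbE[\log q(\sfX)]\ge\frac k2\log\frac kJ=\frac k2\log\frac{P_*}D .
\end{equation}
Since mutual information is also nonnegative, \eqref{eq:RDlower} follows.

To prove~\eqref{eq:MIlower}, let $\sfY=\sqrt\gamma\,\sfX+\sfZ$, let $m(y)=\bbE[\sfX|\sfY=y]$, and let $\phi$ be the density of $\sfZ$. Apply~\eqref{eq:ibp} to $\xi(x)=\phi(y-\sqrt\gamma\,x)(x-m(y))$ and integrate over $y$. This gives
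\begin{equation}
k=-\bbE\big\langle\sfS+\sqrt\gamma\,\Pi_\sfX\sfZ,\ \sfX-m(\sfY)\big\rangle\le\sqrt{(J+\gamma k)\,\mmse_\sfX(\gamma)} ,
\end{equation}
which is the first inequality in~\eqref{eq:MIlower}. The second follows by integrating the I-MMSE identity~\cite{GSV}. Finally, an isotropic Gaussian vector in a subspace has $H=0$ and $J=k^2/P$, which gives the equality case. Theorem~\ref{thm:lower} is proved.

\begin{rem}
\label{rem:Brendle}
Let $M$ be compact, and apply Lemma~\ref{lem:transport} to $r\sfX$ with $Q$ equal to the law of $r\sfX$. As $r\to\infty$, we have $q(rx)=(2\pi/r^2)^{k/2}(f(x)+o(1))$ uniformly on $M$, while $J$ is replaced by $J/r^2$. In the limit, $-\bbE[\log f(\sfX)]\ge\frac k2\log(2\pi\rme k/J)$. This is the scale-invariant form of Brendle's inequality~\cite{Brendle}.
\end{rem}

\appendices

\section{Proof of Lemma~\ref{lem:Psi}}
\label{app:Psi}
We write $\Psi=\Psi_V$, and we write $\bbE_\pi$ for the average under $\pi_{s,t,h}$. By~\eqref{eq:degree}, $\Psi$ is finite and smooth, and
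\begin{equation}
\label{eq:derivs}
\partial_s\Psi=\frac{\bbE_\pi\|u\|^2}{2s^2},\qquad\partial_t\Psi=\frac{\bbE_\pi\|v\|^2}{2t^2},\qquad\Delta_h\Psi=\Var(u).
\end{equation}
Moreover, $\rme^{\Psi(s,s,0)}=\int_0^\infty\mu_V(B(0,r))\frac rs\rme^{-r^2/(2s)}\,\rmd r$. Hence \eqref{eq:lelong} and~\eqref{eq:degree} imply
\begin{equation}
\label{eq:isotropic}
\Psi(s,s,0)\le k\log s+\log d,\qquad\text{and}\qquad\Psi(s,s,0)\ge k\log s\ \text{ if }0\in V .
\end{equation}

\subsection{First Property}
Let $\varphi(u,v)=\frac{\|u\|^2}{2s}+\frac{\|v\|^2}{2t}-\langle h,u\rangle$. Let $g=\nabla\varphi=(u/s-h,\,v/t)$ and $\bar g=\bbE_\pi[g]$.

At a regular point $w$, the tangent space has a real orthonormal basis of the form $e_1,\rmi e_1,\dots,e_k,\rmi e_k$. If $e_j=(a_j,b_j)$, then $\rmi e_j=(-b_j,a_j)$. Therefore, whatever the tangent space is,
\begin{equation}
\tr(\Pi_w\nabla g)=\sum_{j=1}^k\Big(\frac{\|a_j\|^2}s+\frac{\|b_j\|^2}t+\frac{\|b_j\|^2}s+\frac{\|a_j\|^2}t\Big)=\frac ks+\frac kt .
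\end{equation}
Now apply~\eqref{eq:stationary} to $\xi=\rme^{-\varphi}(g-2\bar g)$. This gives
\begin{align}
\frac ks+\frac kt=\bbE_\pi\langle\Pi_wg,\,g-2\bar g\rangle
&=\bbE_\pi\|\Pi_w(g-\bar g)\|^2-\bbE_\pi\|\Pi_w\bar g\|^2\\
&\le\bbE_\pi\|g-\bar g\|^2=\frac{\Var(u)}{s^2}+\frac{\Var(v)}{t^2}.
\end{align}

\subsection{Second Property}
For $r\ge0$, let $F(r)=\Psi(s+r,t+r,0)-\frac k2\log\big((s+r)(t+r)\big)$. With averages taken under $\pi_{s+r,t+r,0}$, \eqref{eq:derivs} and~\eqref{eq:variance} give
\begin{equation}
2F'(r)=\frac{\bbE_\pi\|u\|^2}{(s+r)^2}+\frac{\bbE_\pi\|v\|^2}{(t+r)^2}-\frac k{s+r}-\frac k{t+r}\ge0 .
\end{equation}
Since $\Psi$ is nondecreasing in its first two arguments, \eqref{eq:isotropic} yields
\begin{equation}
F(0)\le F(r)\le\log d+k\log\frac{\max\{s,t\}+r}{\sqrt{(s+r)(t+r)}} .
\end{equation}
The right side tends to $\log d$ as $r\to\infty$, which proves~\eqref{eq:PsiUpper}.

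\subsection{Third Property}
We first record growth bounds, which hold locally uniformly in $(s,t)$. We have $|\Psi(s,t,h)|=O(1+\|h\|^2)$. For the upper bound, use $\langle h,u\rangle\le s\|h\|^2+\|u\|^2/(4s)$. For the lower bound, restrict the integral to $B(0,1)$. By Jensen's inequality,
\begin{equation}
\bbE_\pi\Big[\frac{\|u\|^2}{4s}+\frac{\|v\|^2}{4t}\Big]\le\Psi(2s,2t,h)-\Psi(s,t,h)=O(1+\|h\|^2).
\end{equation}
Thus $\partial_t\Psi$, $\nabla_h\Psi$ and $\nabla_h^2\Psi$ are also $O(1+\|h\|^2)$.

Let $G(\tau)$ be the left side of~\eqref{eq:PsiLower}. By these bounds, $G$ is continuous on $[0,\infty)$ and can be differentiated under the expectation for $\tau>0$. Evaluating all derivatives of $\Psi$ at $(s,s+\tau,\sqrt\tau\,\sfZ/s)$, we have
\begin{align}
G'(\tau)=\bbE\Big[\frac{\langle\sfZ,\nabla_h\Psi\rangle}{2s\sqrt\tau}+\partial_t\Psi\Big]
&\stackrel{\rm(a)}{=}\bbE\Big[\frac{\Delta_h\Psi}{2s^2}+\partial_t\Psi\Big]\\
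&\stackrel{\rm(b)}{=}\frac12\bbE\Big[\frac{\Var(u)}{s^2}+\frac{\bbE_\pi\|v\|^2}{(s+\tau)^2}\Big]
\stackrel{\rm(c)}{\ge}\frac k{2s}+\frac k{2(s+\tau)} .
\end{align}
Step $\rm(a)$ is Gaussian integration by parts, $\rm(b)$ is~\eqref{eq:derivs}, and $\rm(c)$ is~\eqref{eq:variance}. By~\eqref{eq:isotropic}, $G(0)\ge k\log s$. Integrating from $0$ to $\tau$ proves~\eqref{eq:PsiLower}.

\section{Proof of Theorem~\ref{thm:cover}}
\label{app:cover}
We need a version of Lemma~\ref{lem:key} for balls. The additional observation is that one holomorphic function can be kept small at a polynomial cost in volume, by applying~\eqref{eq:lelong} to its graph.

\begin{lemma}
\label{lem:ball}
Let $V$ be a $(k,d)$-variety and $0<\rho<R$. There is a probability measure $Q$ on $\bbR^n$ such that, for every $x\in V\cap\bbR^n$ with $\|x\|\le R$,
\begin{equation}
\label{eq:ball}
Q\Big(B\big(x,\rho\sqrt{1+1/k}\,\big)\Big)\ge\frac{(\rho/R)^k}{77\,k^{5/2}\,d}.
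\end{equation}
\end{lemma}
\begin{proof}
Set
\begin{equation}
c=1-\frac{\rho^2}{R^2},\qquad r^2=\frac{2\rho^2}c,\qquad t=\frac{r^2}{2k},\qquad s=\frac t{1-c}.
\end{equation}
Let $Q$ be the law of $cu$ under $\pi_{s,t,0}$. Fix $x$ as in the statement, write $z=w-x$, and define the polynomial
\begin{equation}
g(z)=\frac{c^2}2\sum_{j=1}^nz_j^2-2c(1-c)\sum_{j=1}^nx_jz_j .
\end{equation}
Let $E=\{w\in V:\|z\|\le r,\ |g(z)|\le\rho^2/k\}$. We bound the distortion on $E$, the Gaussian weight on $E$, and the volume of $E$.

First, $\|u-x\|^2=\frac12\|z\|^2+\frac12{\rm Re}\sum_jz_j^2$. Hence, on $E$,
\begin{equation}
\label{eq:distortion}
\|x-cu\|^2=(1-c)^2\|x\|^2+\frac{c^2}2\|z\|^2+{\rm Re}\,g(z)\le(1-c)\rho^2+c\rho^2+\frac{\rho^2}k=\rho^2\Big(1+\frac1k\Big).
\end{equation}
The left side of~\eqref{eq:ball} is therefore at least $\pi_{s,t,0}(E)$.

Second, \eqref{eq:square} and the first equality in~\eqref{eq:distortion} show that, on $E$,
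\begin{align}
\frac{\|u\|^2}{2s}+\frac{\|v\|^2}{2t}
&=\frac k{2\rho^2}\Big(c\|z\|^2+(1-c)\|x\|^2-\|x-cu\|^2\Big)\notag\\
&=\frac k{2\rho^2}\Big(\Big(c-\frac{c^2}2\Big)\|z\|^2+c(1-c)\|x\|^2-{\rm Re}\,g(z)\Big)\le k+\frac12 . \label{eq:weight}
\end{align}

Third, let $\kappa=kr/\rho^2$ and $\Gamma(w)=(w,\kappa g(w-x))$. The graph $\Gamma(V)\subset\bbC^{n+1}$ is a variety of pure dimension $k$ that contains $(x,0)$. Its intersection with $B((x,0),r)$ lies in $\Gamma(E)$. For $\|z\|\le r$, the complex gradient $\partial g=c^2z-2c(1-c)x$ satisfies
\begin{equation}
r\|\partial g\|\le c^2r^2+2c(1-c)Rr=\Big(2c+2\sqrt{2c(1-c)}\Big)\rho^2\le4\rho^2 .
\end{equation}
For a complex linear functional $\ell$, the map $\zeta\mapsto(\zeta,\ell(\zeta))$ multiplies real volume by $1+\|\ell\|^2$. On $E$, the map $\Gamma$ thus multiplies volume by at most $1+\kappa^2\|\partial g\|^2\le17k^2$. Applying~\eqref{eq:lelong} to $\Gamma(V)$ gives
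\begin{equation}
\label{eq:volumeE}
\mu_V(E)\ge\frac{(r^2/2)^k}{17k^2\,k!}=\frac{(kt)^k}{17k^2\,k!}.
\end{equation}

By~\eqref{eq:PsiUpper}, the normalizing constant of $\pi_{s,t,0}$ is at most $d(st)^{k/2}=d\,t^k(R/\rho)^k$. Combining this with~\eqref{eq:weight} and~\eqref{eq:volumeE}, we get
\begin{equation}
\pi_{s,t,0}(E)\ge\frac{k^k\rme^{-k}}{17\sqrt{\rme}\,k^2\,k!}\cdot\frac{(\rho/R)^k}d .
\end{equation}
Since $k!\le\rme\sqrt k\,k^k\rme^{-k}$ and $17\rme^{3/2}<77$, this proves~\eqref{eq:ball}.
\end{proof}

We now prove Theorem~\ref{thm:cover}. Put $\rho=\epsilon/(1+2/k)$ and $\rho'=\rho\sqrt{1+1/k}$, so that $\rho'+\rho/k\le\epsilon$. Let $A$ be a maximal subset of $V\cap\bbR^n\cap B(0,R)$ whose points are more than $\rho/k$ apart. This set is finite, and it suffices to cover it by balls of radius $\rho'$.

A ball $B(y,\rho')$ with $y\in\bbR^n$ contains at most $\Delta=77k^{5/2}d\,(6k)^k$ points of $A$. To see this, apply Lemma~\ref{lem:ball} to $V-y$ with $(R,\rho)$ replaced by $(2\rho,\rho/(3k))$. The resulting balls around distinct points of $A-y$ are disjoint, because $2\sqrt2/3<1$. Those centered in $B(0,\rho')$ each have probability at least $1/\Delta$.

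Next, apply Lemma~\ref{lem:ball} with the original $(R,\rho)$, and let $W=77k^{5/2}d\,(R/\rho)^k$. The measure $WQ$ on centers $y$ assigns weights to the finitely many sets $A\cap B(y,\rho')$. The total weight is $W$, and the sets containing any given point of $A$ have total weight at least one. By Lov\'asz's theorem~\cite{Lovasz}, such a fractional cover by sets of size at most $\Delta$ yields a cover by at most $(1+\log\Delta)W$ of the sets. Finally, $(R/\rho)^k\le\rme^2(R/\epsilon)^k$ and $1+\log\Delta=O(k\log(2k)+\log d)$, which gives~\eqref{eq:cover}.

\end{document}
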